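# Distribution-Free Tetrad Representation for Binary Items: A Classification of Smooth Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that binary items depend on bounded continuous latent traits through a smooth link $F$, that the latent variables obey a linear acyclic model, and that no parametric form is assumed for their distribution. We show that exactly one of three things happens:

(1) if $F$ is not a rational function, a single common cause imposes no equality constraint on any number of items, and no Tetrad Representation Theorem holds;

(2) if $F$ is rational and finite at infinity, rank constraints generically reveal the number of traits, given enough pure items for each, but there is still no Tetrad Representation Theorem; and

(3) if $F$ is rational with a pole at infinity, the theorem holds exactly: given the number of traits and a fixed finite number of pure items for each, the response distribution reveals choke points, outside a null set of parameters.

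For polynomial links of a given degree, (3) holds even if the links are unknown and differ between items, and no item need be pure. We further show that when all loadings are equal, an analytic link yields equality constraints if and only if it is a rational function on a commutative algebraic group, evaluated along a one-parameter subgroup.

## 1 INTRODUCTION

In linear models, the Tetrad Representation Theorem (TRT) matches a graphical feature, the choke point, with an observable constraint (Spirtes, *et al.*, 1993; Sullivant, *et al.*, 2010). It needs only finitely many measured variables and no parametric assumption about the latent distribution. Danks and Glymour (2001) proposed a version for networks in which every variable is binary. They closed by asking whether anything similar holds in the models of psychometrics, where binary items respond to continuous latent variables. We answer the exact, distribution-free form of that question for every smooth link.

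Several partial answers are available. With normal traits and the probit link, the linear theorem applies to tetrachoric correlations (see Muthén, 1978). Spirtes (2013) allows non-linearity, provided the model is linear below the choke point. Monotone models imply inequalities (Holland and Rosenbaum, 1986), and can be characterized from infinitely many items (Junker and Ellis, 1997). Haberman (2005) showed that two- and three-parameter logistic models have identification problems when the trait distribution is unrestricted. Cui and Xu (2026) bound the ambiguity in models with flexible latent distributions by a quantity that decreases faster than any power of the test length. Polynomial response functions go back to McDonald (1967) and Lazarsfeld and Henry (1968).

Our answer is negative for every smooth ogive on the real line, including the logistic and probit links. It is positive for a class of links that is dense among the continuous links on a bounded range. The positive result rests on an exact identification theorem in which the links, the graph and the trait distribution are all unknown. We also classify the links that share with the Rasch model the existence of distribution-free constraints when loadings are equal.

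## 2 GENERAL RESULTS

We consider directed acyclic graphs whose vertices are latent variables and $n$ binary *items*. Each item has at least one parent and no children. The parents of items are the *traits* $\theta=(\theta_1,\dots,\theta_d)$, and an item with only one parent is *pure*. Each latent variable is a linear function of its parents plus an error. The errors are independent, with densities and finite variances, and $\theta$ takes values in $[-1,1]^d$.

A *link* is a non-constant $C^\infty$ function $F:[-1,1]\to(0,1)$. Given $\theta$, the items are independent, and

$$\Pr(X_i=1\mid\theta)=f_i(\theta)=F(\eta_i),\qquad \eta_i=a_i\cdot\theta+b_i,\qquad \|a_i\|_1+|b_i|<1 .$$

The loading $a_{il}$ is zero unless $\theta_l\to X_i$. Any bounded ranges can be put in this form by rescaling, and the bounds only strengthen the negative results. The *parameters* are the edge coefficients (including the loadings), the intercepts $b_i$ and the error variances. The shapes of the error distributions are free. We write $p$ for the distribution of the responses.

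Fix four distinct items $I_1,I_2,J_1,J_2$. Let $\sigma_{kl}$ be the covariance of the linear predictors of $I_k$ and $J_l$, and let $\tau=\sigma_{11}\sigma_{22}-\sigma_{12}\sigma_{21}$. A *trek* is a pair of directed paths with a common source, one ending at some $I_k$ and one at some $J_l$. A *choke point* is a vertex that lies on the first path of every trek, or on the second path of every trek. The linear TRT says that $\tau$, which is a polynomial in the parameters, is identically zero if and only if there is a choke point (Sullivant, *et al.*, 2010, Theorem 2.8).

We say that $F$ **admits a TRT** if for each $d$ there is an $m$ with the following property. For each $n$ and each choice of the four items, there is a set $\mathcal T$ of response distributions such that, for every graph with $d$ traits, each having at least $m$ pure children:

(a) if there is a choke point, every model on the graph has $p\in\mathcal T$; and

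(b) if there is none, then outside a null set of parameters no model on the graph has $p\in\mathcal T$.

The set $\mathcal T$ may be defined by equations, by inequalities, or in any other way.

If $F=P/Q$ is rational and in lowest terms, its *degree* is $\max(\deg P,\deg Q)$, and it has a *pole at infinity* if $\deg P>\deg Q$. A link that is not rational has degree $\infty$.

**Classification Theorem:** A single trait imposes a non-trivial polynomial constraint on some number of items if and only if $F$ is rational. $F$ admits a TRT if and only if it is rational with a pole at infinity.

The first assertion follows from Theorem 4.1.1, and the second from Corollary 2.1.1 and Theorem 4.2.1.

The proofs use one construction and two lemmas. For a set $S$ of items, let $V_S$ be the span of the products $\prod_{i\in A}f_i$, for $A\subseteq S$. Equivalently, $V_S$ consists of the functions $E(T\mid\theta)$, where $T$ is any statistic of the responses in $S$. A space of smooth functions of one variable has *order $j$* at a point if the first $j$ Taylor coefficients of its members there can be prescribed arbitrarily.

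**Lemma 1:** Let $F$ have degree $q\le\infty$, and let $V$ have order $j\ge1$ at $0$. For some $(a,b)$ with $|a|+|b|<1$, the space $V+F(a\theta+b)V$ has order $j+\min(j,q)$ at $0$. If $F$ is rational, this holds for almost all such $(a,b)$.

**Proof:** Let $U_j$ be the span of $u^k$ and $u^kF(u)$, for $k<j$. We first find $b\in(-1,1)$ at which $U_j$ has order $j+\min(j,q)$.

Suppose $F=P/Q$. The polynomial solutions of $AQ+CP=0$ with $\deg A,\deg C<j$ are

$$(A,C)=(HP,-HQ),\qquad \deg H<j-q. \tag{2.1}$$

So $\dim U_j=j+\min(j,q)$. A basis consists of analytic functions, so its Wronskian is non-zero at some $b$.

Suppose instead that $F$ is not rational. We adapt Kronecker's criterion for rational power series. Put $c_k=F^{(k)}(b)/k!$ and $\Delta_j(b)=\det(c_{k+l+1})_{0\le k,l<j}$. Up to sign, $\Delta_j(b)$ is the determinant of the first $2j$ Taylor coefficients of the functions $u^k$ and $u^kF(b+u)$. So we must show that no $\Delta_j$ vanishes identically.

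If one does, take the least such $j$. Then $j\ge2$, since $\Delta_1=F'$. Let $\Omega$ be a maximal open subinterval of $(-1,1)$ on which $\Delta_{j-1}\ne0$. The coefficient of $c_{2j-1}$ in $\Delta_j$ is $\Delta_{j-1}$. On $\Omega$, therefore, $\Delta_j=0$ is an analytic differential equation that can be solved for its highest derivative, and $F$ is analytic. The vanishing Wronskian then gives a linear dependence. Thus on $\Omega$ we have $F=P/Q$, of degree at most $j-1$. The degree is exactly $j-1$, because $\Delta_{j-1}\neq0$.

For such a rational function, $\Delta_{j-1}$ is non-zero at every point other than a pole. Indeed, if $A+CP/Q$ vanishes to order $2j-2$ with $\deg A,\deg C\le j-2$, then $AQ+CP=0$ by its degree, and (2.1) gives $A=C=0$. Since $F$ is bounded, the endpoints of $\Omega$ are not poles. By continuity, the determinant $\Delta_{j-1}$ of $F$ is non-zero at both endpoints. Hence $\Omega=(-1,1)$ and $F$ is rational, a contradiction.

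Now fix $b$ as found, and choose $w_k\in V$ with $w_k=\theta^k+O(\theta^{k+1})$, for $k<j$. Form the matrix whose columns hold the first $j+\min(j,q)$ Taylor coefficients of the functions $w_k$ and $w_kF(a\theta+b)$. Its entries are polynomials in $a$. Multiply the row for $\theta^l$ by $a^{-l}$, and the two columns for $w_k$ by $a^k$. As $a\to\infty$, the result tends to the Taylor matrix of $u^k$ and $u^kF(b+u)$, which has full row rank. So some maximal minor of the original matrix is a non-zero polynomial in $a$, and is non-zero for some small $a$. If $F$ is rational, that minor is analytic in $(a,b)$, and so is non-zero almost everywhere. ∎

The second lemma is a version of a perturbation argument familiar from Chamberlain (2010).

**Lemma 2:** Let $\Phi_\alpha(t)$ be a probability vector that is jointly continuous in a parameter $\alpha$ and in $t\in[-\frac12,\frac12]$. Suppose that $\Phi_\alpha(t)$ lies in a linear space $H_\alpha$ of dimension at most $D$, and that the vectors $\Phi_{\alpha_0}(t)$ span a space of dimension $D$. Then there is an $\varepsilon>0$ such that, whenever $|\alpha-\alpha_0|<\varepsilon$, every probability vector $p\in H_\alpha$ within $\varepsilon$ of $\int\Phi_{\alpha_0}\,dt$ equals $\int\Phi_\alpha h\,dt$ for some density $h$.

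**Proof:** Choose $D$ coordinates of $\Phi_{\alpha_0}$ that are linearly independent functions of $t$. For $\alpha$ near $\alpha_0$, their Gram matrix has a uniformly bounded inverse. In particular the $\Phi_\alpha(t)$ span $H_\alpha$, and these coordinates determine a member of $H_\alpha$. Take the linear combination $g$ of these coordinate functions for which $\int\Phi_\alpha(1+g)\,dt$ agrees with $p$ in those coordinates. It then agrees in all coordinates, and summing them gives $\int(1+g)\,dt=1$. For small $\varepsilon$ we have $|g|<1$. ∎

### 2.1 A TETRAD REPRESENTATION THEOREM FOR LINKS WITH A POLE AT INFINITY

In this section each item may have its own unknown link. Let $\mathcal F(q,B)$ be the class of links $P/Q$, in lowest terms, with $\deg P=q>\deg Q$ and $1\le Q\le B$ on $[-1,1]$. Every rational link with a pole at infinity belongs to such a class, and $\mathcal F(q,1)$ consists of the polynomial links of degree $q$. An *indicator* of a trait is any child of it if $B=1$, and a pure child of it if $B>1$.

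**Tetrad Representation Theorem for Binary Items:** There is an $m=m(d,q,B)$ such that the following holds. For each $n$ and each choice of the four items, there is a set $\mathcal T$, defined by finitely many polynomial equations and inequalities in $p$, that satisfies (a) and (b) for every assignment of links from $\mathcal F(q,B)$ and every graph with $d$ traits, each having at least $m$ indicators.

We first show that the traits have unbiased scores. We then show that the scores force every competing model to agree with the true one.

**Theorem 2.1.1:**

There is an $m_0=m_0(d,q)$ such that, if $S$ consists of $m_0$ indicators of $\theta_l$ with links in $\mathcal F(q,B)$, then $\theta_l\in V_S$ for almost all item parameters.

**Proof:**

Suppose $B=1$. Add the items one at a time, and let $E$ be the span of $1$ and the functions $f_i$ obtained so far. Suppose $\theta_l\notin E$. The parameters of the next item for which $F_i(a\cdot\theta+b)\in E$ form an algebraic set. It is a proper subset, since otherwise differentiating $F_i(a\theta_l+b)$ a total of $q-1$ times in $b$ would put $\theta_l$ in $E$. So almost every choice enlarges $E$. As $\dim E\le\binom{q+d}{d}$, that many items suffice.

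Suppose $B>1$, so that the items are pure, and write $\theta$ for $\theta_l$. Consider a group of $k=q^2+2$ items, with space $V$. By repeated use of Lemma 1, $\dim V\ge qk-q^2$ for almost all parameters. Every member of $V$ has the form $A(\theta)/\prod_iQ_i(\eta_i)$, with $\deg A\le qk$. The denominator has degree at most $(q-1)k$, so being a polynomial imposes at most that many linear conditions. The polynomials in $V$ thus form a space of dimension at least $2$, and $V$ contains a non-constant polynomial $h$.

Let $E$ be a space of polynomials of degree at most $qk$ that contains $1$ but not $\theta$. Replacing each $b_i$ by $b_i+sa_i$ replaces $h(\theta)$ by $h(\theta+s)$. This lies in $E$ for only finitely many $s$. Otherwise it would lie in $E$ for all $s$, and so would all the derivatives of $h$, which would give $\theta\in E$. By Fubini's theorem, almost every choice of the group's parameters therefore supplies a polynomial outside $E$. Adding groups one at a time, we obtain $\theta$ after at most $qk$ groups. ∎

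A *rival* is any model for the same items with $d$ traits $\tilde\theta$, links $\tilde F_i\in\mathcal F(q,B)$, any permitted item parameters, and any distribution on $[-1,1]^d$. It need not respect the graph or have a density. Models with fewer traits are included, by holding some traits constant.

**Theorem 2.1.2:**

There is an $m=m(d,q,B)$ such that the following holds. Let the links lie in $\mathcal F(q,B)$, and let each of the $d$ traits have at least $m$ indicators. For almost all item parameters, for every joint density of the traits, and for every rival with the same response distribution, there is an invertible affine map $t$ such that:

(i) $t(\tilde\theta)$ has the same mean and covariance as $\theta$; and

(ii) for every item, $\tilde f_i=f_i\circ t$ as rational functions, and $\tilde\eta_i$ is a non-constant affine function of $\eta_i\circ t$.

In particular, no rival with fewer traits fits. The proof uses the following bound.

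**Lemma 3:** For given $d$, $D$ and $K$ there is a number $N_0$ such that, for any probability measure $\nu$ on $[-1,1]^d$, at most $N_0$ non-zero, pairwise orthogonal members of $L^2(\nu)$ have the form $A/C$, where $A$ and $C$ are polynomials of degree at most $D$ and $1\le C\le K$ on the cube.

**Proof:** Scale each $A$ to have norm $1$. The numerators then lie on a unit sphere of dimension less than $\binom{D+d}{d}$. The functions $1/C$ lie in a fixed set that is compact in the uniform norm. So in a large enough family, two members have numerators within $1/(2K)$ in $L^2(\nu)$, and reciprocal denominators within $1/(2K)$ uniformly. Their distance is at most $1/K$. But they are orthogonal and have norms at least $1/K$, so their distance is at least $\sqrt2/K$. ∎

**Proof of Theorem 2.1.2:**

Call a quantity *bounded* if it has a bound depending only on $d$, $q$ and $B$. Let $N$ be large in comparison with the finitely many bounded quantities below, and let $m=Ndm_0$. Choose $N$ disjoint blocks of at most $dm_0$ items, each containing $m_0$ indicators of every trait. Discarding a null set of item parameters, we may assume all of the following.

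- Block $r$ has a vector statistic $T_r$ with $E(T_r\mid\theta)=\theta$ (Theorem 2.1.1).
- No $a_i$ is zero, and any $d$ distinct items, the $l$-th a child of $\theta_l$, have linearly independent loadings.
- For two pure children $i,j$ of one trait, $f_i$ and $f_j$ have no common finite pole.

Let $\nu$ be the rival's trait distribution, and let $\tilde E$ denote expectation in the rival. Put $t_r(\tilde\theta)=\tilde E(T_r\mid\tilde\theta)$. The coordinates of $t_r$, and of the differences $t_r-t_s$, have the form in Lemma 3 with bounded $D$ and $K$.

*Step 1: most scores agree in the rival.* Fix a coordinate $l$. For four distinct blocks $r,s,r',s'$, conditional independence in the two models gives

$$\tilde E\big[(t_r-t_s)_l\,(t_{r'}-t_{s'})_l\big]=E\big[(T_r-T_s)_l\,(T_{r'}-T_{s'})_l\big]=0 .$$

Take a maximal collection of disjoint pairs $\{r,s\}$ for which $(t_r-t_s)_l\ne0$ in $L^2(\nu)$. By Lemma 3 it has bounded size. Discard these blocks, for each $l$. The remaining $t_r$ agree almost surely. Let $t$ be one of them.

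Let $h$ be a polynomial of bounded degree, and let $S$ be a set of at most two items. In each monomial of $h$, replace the factors by scores from distinct remaining blocks that avoid $S$. Multiply the resulting statistic by $\prod_{i\in S}X_i$, and take expectations in both models. This gives

$$\tilde E\Big[h(t)\prod_{i\in S}\tilde f_i\Big]=E\Big[h(\theta)\prod_{i\in S}f_i\Big]. \tag{2.1.1}$$

In particular (i) holds, and no $\eta_i(t)$ is constant.

*Step 2: no non-zero polynomial $A$ of bounded degree vanishes $\nu$-almost surely.* Suppose that one does. Write $t$ with a common denominator $C\geq 1$, with all degrees at most a bounded number $e$. If $\deg h\le k$, then $C^kh(t)$ is a polynomial of degree at most $ek$. Modulo multiples of $A$, such polynomials form a space of dimension $O(k^{d-1})$, with a bounded constant. The polynomials $h$ form a space of dimension at least $k^d/d!$. So for some bounded $k$, there is a non-zero $h$ with $h(t)=0$ almost surely. By (2.1.1), $E[h(\theta)^2]=0$, which is impossible because $\theta$ has a density.

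*Step 3: most items agree.* Define

$$u_i=Q_i(\eta_i(t))\,\tilde f_i-P_i(\eta_i(t)).$$

The corresponding function in the true model is zero. Expanding the product and applying (2.1.1), we get $\tilde E[u_iu_j]=0$ for $i\ne j$. By Lemma 3, all but a bounded number of the $u_i$ vanish almost surely, and by Step 2 these vanish identically. Call such items *matched*. For a matched item,

$$\tilde F_i(\tilde\eta_i)=F_i(\eta_i(t)) \tag{2.1.2}$$

as rational functions of $\tilde\theta$. The right side is not constant, so neither is $\tilde\eta_i$. Differentiating (2.1.2) in the directions that fix $\tilde\eta_i$ shows that $\eta_i(t)=M_i(\tilde\eta_i)$ for a rational function $M_i$ of one variable. Hence $\tilde F_i=F_i\circ M_i$. Both links have degree $q$, so $M_i$ has degree $1$. Since $\tilde F_i(\infty)=\infty$, either $M_i$ is affine or $M_i(\infty)$ is a finite pole of $F_i$.

*Step 4: $t$ is affine.* If $B=1$ there are no finite poles, so $\eta_i(t)$ is affine for every matched item. Some $d$ matched items have independent loadings, so $t$ is affine.

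If $B>1$, take two matched pure children $i,j$ of $\theta_l$. Let $\tilde\theta$ go to infinity along a generic line, and let $c$ be the limit of the $l$-th coordinate of $t$. If $c$ were finite, it would be a pole of both $f_i$ and $f_j$. So $c=\infty$, $M_i$ is affine, and that coordinate of $t$ is affine.

In both cases $t$ is invertible, because its covariance matrix is non-singular.

*Step 5: every item is matched.* For any item we can now write $u_i=A/\tilde Q_i(\tilde\eta_i)$, where $A$ is a polynomial of degree at most $2q$. By Step 4, $A=h(t)$ for a polynomial $h$ of the same degree. Then (2.1.1) gives

$$\tilde E\big[A^2/\tilde Q_i(\tilde\eta_i)\big]=\tilde E[u_i\,h(t)]=0 .$$

So $A=0$ almost surely, and identically by Step 2. Thus (2.1.2) holds for every item. Each $M_i$ is affine, because $\eta_i(t)$ and $\tilde\eta_i$ both are. This proves (ii). ∎

**Corollary 2.1.1:** (Tetrad Representation Theorem for binary items)

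The theorem stated at the start of this section holds. In particular, every rational link with a pole at infinity admits a TRT.

**Proof:**

Let $\mathcal T$ be the set of response distributions of rivals whose tetrad difference $\tilde\tau$ is zero. By Carathéodory's theorem, a rival's trait distribution can be replaced by one with a fixed finite number of atoms, keeping $p$ and the first two moments. So $\mathcal T$ is semialgebraic, by the Tarski–Seidenberg theorem.

If there is a choke point, then $\tau=0$, and the model itself witnesses $p\in\mathcal T$. If there is none, then $\tau\ne0$ outside a null set. Outside a further null set, Theorem 2.1.2 shows that $\tilde\tau$ is a non-zero multiple of $\tau$ in every rival that fits. So $p\notin\mathcal T$. ∎

The quantity $\tau$ is in fact an ordinary tetrad difference of observable statistics. For distinct blocks $r$ and $s$, the covariance of $a_i\cdot T_r$ and $a_j\cdot T_s$ equals that of $\eta_i$ and $\eta_j$.

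### 2.2 COUNTING THE TRAITS

Every rational link, with or without a pole at infinity, gives explicit constraints that count the traits. The *table* of one set of items against another is the matrix of joint probabilities of their response patterns. The upper bound below comes from clearing denominators, a device also used for logit panels (Honoré and Weidner, 2020).

**Theorem 2.2.1:**

Let $F$ be rational of degree $q$. If there are at most $d$ traits, the table of any $k$ items against any others has rank at most $\binom{qk+d}{d}$.

Suppose instead that $d+1$ traits have $2j$ pure children each, and put $j$ children of each on either side of the table. Then for each trait density and almost all item parameters, the rank is at least $(j+1)^{d+1}$. For large $j$ this exceeds the preceding bound, with $k=j(d+1)$.

**Proof:**

Given $\theta$, the probability of a pattern on $k$ items is a polynomial of degree at most $qk$ divided by $\prod_iQ(\eta_i)$. This gives the upper bound.

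For the lower bound, give every chosen child of $\theta_l$ the response function $F(\theta_l/2)$. The table is then the Gram matrix of a family of analytic functions that spans a space of dimension $(j+1)^{d+1}$. The traits have a density, so this is its rank. The minors of the table are analytic in the item parameters, so the rank is at least as large almost everywhere. ∎

## 3 ITEMS WITH EQUAL LOADINGS

The logistic link is not rational, yet the Rasch (1960) model has well known distribution-free constraints. They arise because its loadings are all equal. In this section $F:\mathbb R\to(0,1)$ is analytic and non-constant. We let $\mathcal M_n$ be the set of response distributions of $n$ items $F(\theta+b_i)$, where the $b_i$ and the distribution of $\theta$ on $\mathbb R$ are arbitrary.

This is also the binary choice model with fixed effects. Chamberlain (2010) singled out the logistic link when there are two items. Johnson (2004) and Davezies, *et al.* (2023) found moment conditions for more items when the odds are a sum of exponentials, and Bonhomme (2012) gives a general method for finding such conditions. The next theorem describes all analytic links for which $\mathcal M_n$ is constrained. Its proof follows the classical route from an addition theorem to an algebraic group, and uses the following result.

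**Weil's Theorem** (Weil, 1955): Let $Y$ be an irreducible complex variety, and let $\mu:Y\times Y\dashrightarrow Y$ be a rational map that is associative at generic points. Suppose that $(x,y)\mapsto(x,\mu(x,y))$ and $(x,y)\mapsto(\mu(x,y),y)$ are birational. Then some birational map from $Y$ to a connected algebraic group carries $\mu$ to the group law.

**Theorem 3.1:**

The following are equivalent:

(i) some $\mathcal M_n$ satisfies a non-trivial polynomial constraint;

(ii) some $\mathcal M_n$ has empty interior in the probability simplex;

(iii) $F=R\circ\gamma$, where $R$ is a rational function on a connected commutative complex algebraic group $\Gamma$, and $\gamma:\mathbb R\to\Gamma$ is an analytic homomorphism with Zariski dense image.

**Proof:**

Clearly (i) implies (ii).

Assume (ii). By Lemma 2 and analyticity, the $2^n$ products formed from any $n$ translates of $F$ are linearly dependent. Take the least $n$ with this property, and fix $b_1,\dots,b_{n-1}$ for which the products $w_1,\dots,w_D$ are independent. Every translate of $F$ is then a ratio of two linear combinations of the $w_k$.

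Let $\mathbb K$ be the field generated over $\mathbb C$ by all translates of $F$. We have just seen that it is generated by the coordinates of $x(u)=(F(u+b_i))_{i<n}$. So it is the function field of the Zariski closure $Y$ of the curve $x(\mathbb R)$, which is irreducible by analyticity. Likewise the field $\mathbb K_2$ generated by the functions $F(u+c)$ and $F(v+c)$, for $c\in\mathbb R$, is the function field of $Y\times Y$.

For each real $\theta$, form the row with entries $w_k(\theta+u)$ and $w_k(\theta+u)F(\theta+v)$. It belongs to $\mathbb K_2^{2D}$. Any $2D$ such rows have determinant zero at every $(u,v)$, by the assumed dependence. So the rows have a common non-zero null vector $(y,z)$ over $\mathbb K_2$. After clearing denominators we have, for all $\theta$, $u$ and $v$,

$$\sum_k y_k(u,v)\,w_k(\theta+u)+F(\theta+v)\sum_k z_k(u,v)\,w_k(\theta+u)=0 .$$

The $w_k$ are independent. Hence $z\ne0$, and $\sum_kz_kw_k(c)\ne0$ for some real $c$. Setting $\theta=c-u$ gives

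$$F(v-u+c)=-\frac{\sum_ky_k(u,v)\,w_k(c)}{\sum_kz_k(u,v)\,w_k(c)}\in\mathbb K_2 .$$

Translating $v$ shows that $g(v-u)\in\mathbb K_2$ for every $g\in\mathbb K$. Fixing a value of $v$ at which the denominator is not identically zero shows that $\mathbb K$ is preserved by $u\mapsto-u$. Hence $g(u+v)\in\mathbb K_2$ as well.

So there is a rational map $\mu$ with $\mu(x(u),x(v))=x(u+v)$. It is commutative and associative, by Zariski density. The substitution $(u,v)\mapsto(u,u+v)$ is an automorphism of $\mathbb K_2$, so Weil's Theorem applies. It gives a birational map $\iota$ from $Y$ to a connected commutative group $\Gamma$.

The curve $\gamma=\iota\circ x$ is analytic off a discrete set, and satisfies $\gamma(u+v)=\gamma(u)\gamma(v)$ wherever all three are defined. The formula $\gamma(u)=\gamma(u+v)\gamma(v)^{-1}$ extends it to an analytic homomorphism on $\mathbb R$. Since $F\in\mathbb K$, (iii) follows.

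Finally, assume (iii). The function $R(gh)$ is rational on $\Gamma\times\Gamma$, so

$$R(gh)=\frac{\sum_{k=1}^r\alpha_k(g)\beta_k(h)}{\sum_{k=1}^r\alpha_k(g)\delta_k(h)}$$

for rational functions $\alpha_k,\beta_k,\delta_k$ on $\Gamma$, with the $\alpha_k$ linearly independent. For $b$ outside a discrete set, $F(\theta+b)$ is therefore a ratio of two linear forms in the $r$ functions $\alpha_k(\gamma(\theta))$. Clearing denominators, the table of $j$ items against $j$ others has rank at most $\binom{j+r-1}{r-1}$. By continuity this holds for all intercepts. For large $j$ the bound is less than $2^j$, so the determinant of the table vanishes on $\mathcal M_{2j}$. ∎

The Rasch model corresponds to $\Gamma=\mathbb C^*$ and $\gamma(u)=e^u$. Products of copies of $\mathbb C^*$ give the exponential sums mentioned above, and also all finite mixtures of logistic ogives with different scales. Other groups give other links. For example, the increasing link with odds $e^u(3+\operatorname{sn}u)$, where $\operatorname{sn}$ is Jacobi's elliptic function, comes from the product of $\mathbb C^*$ and an elliptic curve.

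The probit link is not of this form. For that link, if the subset sums of the $b_i$ are distinct, the $2^n$ products decay at distinct rates as $\theta\to-\infty$, and so are independent.

## 4 COUNTEREXAMPLES

We return to free loadings, and show that the conditions on the link in Section 2 are necessary.

### 4.1 FAILURE OF EQUALITY CONSTRAINTS

**Theorem 4.1.1:**

Let $F$ have degree $q\le\infty$, and consider $n$ items with a single trait. If $q\ge2^{n-1}$, the possible response distributions contain an open subset of the simplex. If $2^n>(q+2)n+1$, they satisfy a non-trivial polynomial constraint.

**Proof:**

In the first case, start from the constants and apply Lemma 1 $n$ times. The order doubles at each step. We obtain item parameters for which the $2^n$ products are linearly independent on $[-\frac12,\frac12]$. Now apply Lemma 2 with $H_\alpha=\mathbb R^{2^n}$.

In the second case, each response probability is a linear combination of the $qn+1$ numbers $E[\theta^k/\prod_iQ(\eta_i)]$, for $0\le k\le qn$. The coefficients are polynomials in the $2n$ item parameters. So the cone over the model lies in the image of a polynomial map from a space of dimension less than $2^n$. A non-zero homogeneous polynomial therefore vanishes on it. ∎

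Thus the first constraint appears at $\log_2q+O(\log\log q)$ items as $q$ grows, and it never appears if $q=\infty$. For $q=1$ the theorem gives a constraint on four items.

A bounded rational function on $\mathbb R$ has the same limit at both ends, so it cannot be monotone and non-constant. Every smooth ogive on $\mathbb R$ is therefore non-rational on some bounded range, and yields no equality constraint at any test length.

### 4.2 FAILURE OF THE TETRAD REPRESENTATION THEOREM

Let $G_0$ have the latent structure $\theta_1\leftarrow\theta_3\to\theta_2$, with all items pure. Let $I_1$ be a child of $\theta_1$, let $J_1$ be a child of $\theta_2$, and let $I_2$ and $J_2$ be children of $\theta_3$. Then $\theta_3$ is a choke point.

Let $G_1$ be $G_0$ with the added edge $\theta_1\to\theta_2$. It has no choke point, because the treks

$$I_1\leftarrow\theta_1\to\theta_2\to J_1\qquad\text{and}\qquad I_2\leftarrow\theta_3\to J_2$$

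are disjoint.

**Theorem 4.2.1:**

Suppose that $F$ is not rational, or is rational and finite at infinity. However many children each trait has, there is a non-empty open set of parameters of $G_1$, each of which is realized by a model whose response distribution is exactly that of a model on $G_0$. Hence $F$ does not admit a TRT.

**Proof:**

On $G_0$, put $\theta_1=\theta_3+e_1$ and $\theta_2=\theta_3+e_2$, with $\theta_3\in[-\frac12,\frac12]$ and $|e_1|,|e_2|\le\frac14$. For item parameters $\alpha$, let $\Phi_\alpha(t)$ be the response distribution given $\theta_3=t$. Let $H_\alpha$ be the span of the response distributions given $\theta$, as $\theta$ ranges over the cube. It contains the response distribution of every model with item parameters $\alpha$. Let $D$ be the largest value of $\dim H_\alpha$.

We claim that for some $\alpha_0$, and some densities of $e_1$ and $e_2$, the vectors $\Phi_{\alpha_0}(t)$ span a space of dimension $D$. It suffices to find errors with finite support in $(-\frac14,\frac14)$. Smoothing such errors slightly changes $\Phi_{\alpha_0}$ by a uniformly small amount, which preserves linear independence.

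If $F$ is not rational, take $e_1=e_2=0$ and the item parameters from the proof of Theorem 4.1.1. The span is then all of $\mathbb R^{2^n}$.

Now let $F$ be rational and finite at infinity. Let $V_l$ be the space $V_S$ for the children of $\theta_l$. Its members are rational functions that are finite at infinity, and $\dim H_\alpha=\prod_l\dim V_l$. Choose $\alpha_0$ with $\dim H_{\alpha_0}=D$. Write $K_lv(t)=E[v(t+e_l)]$. The coordinates of $\Phi_{\alpha_0}$ span the same space as the products $(K_1v_1)(K_2v_2)v_3$, with $v_l\in V_l$. It is enough to prove the following statement, and apply it first with $W=V_3$ and then with $W=(K_1V_1)V_3$.

*If $W$ is a finite-dimensional space of rational functions, then $e_l$ can be chosen so that the map $w\otimes v\mapsto w\,K_lv$ is injective on $W\otimes V_l$.*

Work over $\mathbb C$. By partial fractions, $V_l$ lies in the span of $1$ and finitely many functions $v_{z,k}=(\theta-z)^{-k}$. This is where finiteness at infinity is used. Let $e_l$ be uniform on $N$ points $s_j$, chosen so that the numbers $z-s_j$ are all distinct and are not poles of members of $W$. Suppose that

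$$w_0+\sum_{z,k}w_{z,k}\,K_lv_{z,k}=0,\qquad w_0,\,w_{z,k}\in W .$$

If some $w_{z,k}\ne0$, take the largest such $k$ for that $z$. The Laurent coefficient of order $-k$ at $z-s_j$ is $w_{z,k}(z-s_j)/N$. So $w_{z,k}$ has $N$ zeros. This is impossible for large $N$, because the members of $W$ have bounded degree. So every $w_{z,k}$ vanishes, and then so does $w_0$. This proves the statement and the claim.

Finally, let $e_3$ be uniform on $[-\frac12,\frac12]$, and consider the models on $G_1$ with item parameters $\alpha$ and

$$\theta_3=\rho_3e_3,\qquad\theta_1=\lambda_1\theta_3+\rho_1e_1,\qquad\theta_2=\lambda_2\theta_3+c\,\theta_1+\rho_2e_2 .$$

Let $\alpha$ be near $\alpha_0$, let the $\lambda_l$ and $\rho_l$ be near $1$, and let $c$ be near $0$. This describes an open set of parameters. The response distribution lies in $H_\alpha$ and is near $\int\Phi_{\alpha_0}\,dt$. By Lemma 2 it equals $\int\Phi_\alpha h\,dt$ for some density $h$. That is the response distribution of the model on $G_0$ in which $\theta_3$ has density $h$. ∎

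## 5 COMMENTS

The counterexamples show that, with free loadings and the usual ogives, no finite test detects choke points in the exact and generic way that tetrads do in linear models. Any equality constraint on a one-trait model of that kind comes from added assumptions, such as normality of the trait. The results leave room for inequality constraints, and for approximate constraints that sharpen as the test grows.

The positive theorem shows how much of linearity is needed. The items can be strongly non-linear, provided that finitely many of them yield unbiased scores for the traits. With polynomial links of a given degree, finitely many binary items generically determine every response function and the trait covariances, up to an affine change of the traits. Theorem 2.1.2 places no structure on the trait density. It therefore also transfers to binary items the other rank constraints on covariances between disjoint sets of linear predictors.

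We have not optimized $m(d,q,B)$, and we obtain the description of $\mathcal T$ only through quantifier elimination. The smallest sufficient number of indicators, and a practical test of membership in $\mathcal T$, remain to be found.
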